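# Depth of Local Minima in Sparse Switching Times Optimization via Path Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract:** Switching times optimization can have local minima that the relaxed control problem does not have. We ask how deep they are, that is, how far the objective must rise on the way to a better point. We consider smooth modes, a Lipschitz Mayer cost, a fixed initial state, $N$ switching intervals in cyclic order, mode-dependent switching costs of at most $\sigma\le1$, and no dwell-time or terminal constraints. With $\kappa:=\sigma+N^{-3}$, the formulation adds at most $O(\kappa^{2/3})$ to the climb needed between any two points. If the relaxation is convex, a local minimum whose value exceeds the optimum by $g$ has depth $O(\min\{\kappa^{2/3},\,\kappa+\kappa^2/g^2\})$. A two-mode family attains both bounds up to constants, for all even $N$ and all $\sigma,g\le1$. The upper bounds follow from lifting paths of relaxed controls to paths of switching intervals.

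**Keywords:** Switching time optimization, switching cost, local minima, energy barriers, relaxed controls.

## 1 Introduction

In switching times optimization (STO), a sequence of $N$ modes is fixed and their durations are optimized. A mode is skipped by giving it zero duration. De Marchi [2] charges each nonzero duration through a cardinality term and solves the resulting problem with an augmented Lagrangian proximal method. Referring to [8], he notes that the computed points may be local minima created by the formulation itself, and leaves escaping them to future work. We ask how much the objective has to increase in such an escape.

We study smooth modes in cyclic order, with mode-dependent switching costs of at most $\sigma\le1$ and without dwell-time or terminal constraints. The answer depends on $\sigma$ and $N$ through $\kappa=\sigma+N^{-3}$ only. Any path of relaxed controls that starts at a given STO point and stays within $L^1$-distance $r$ of it can be followed within STO at an extra cost $O(\kappa+(\kappa r)^{2/3})$ (Theorem 1). Hence the barriers added by the formulation are $O(\kappa^{2/3})$ (Theorem 2). For convex relaxations, a local minimum that exceeds the optimal value by $g$ has depth at most a constant times

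$$\psi(\kappa,g):=\min\left\{\kappa^{2/3},\ \kappa+\frac{\kappa^2}{g^2}\right\}\tag{1}$$

(Theorem 3), and this worst-case bound is sharp for $g\le1$ (Theorem 4). In particular, such minima with $g\ge\sqrt\kappa$ have depth $O(\kappa)$, which is $O(N^{-3})$ without switching costs. Nothing is assumed about commutativity of the modes or the structure of optimal controls.

The closest work is that of Sager, Tetschke, and Zeile [10]. They report numerically that STO tends to have more local minima than the relaxation, but that the two counts agree asymptotically. Section 6 shows that poor minima can in fact persist for all even $N$, while their depth vanishes. Insertion gradient methods [1] escape by lengthening the mode sequence, which is unavailable for fixed $N$ and is not a local descent under a switching cost. The chattering lemma approximates continuous families of relaxed controls [4], and sum-up rounding has error $O(1/N)$ [9]. Neither connects its output to a given point whose intervals may all be in use. We know of no earlier estimate of the depth of STO minima.

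Three ideas are borrowed. Flows are compared through iterated integrals, as in [5]. Durations are eliminated by Carathéodory's argument, as in the recombination method [6]; for related reductions of words in two-step nilpotent groups, see [7, 11]. Freeing parameters in order to move through a landscape is familiar from neural networks [3].

## 2 Preliminaries and Notation

A *path* is a continuous map on $[0,1]$. It is *polygonal* if it consists of finitely many segments. The *support* of a vector is the set of positions of its nonzero entries.

A *word* is a finite sequence $(w_i)$ of letters from a finite alphabet $\mathcal A$, where each letter $\alpha$ carries a vector field $\varphi_\alpha$. A *schedule* on the word is a vector $a=(a_i)$ of nonnegative durations. We write $X(a)$ for the state reached from a given initial state by following $\varphi_{w_1}$ for time $a_1$, then $\varphi_{w_2}$ for time $a_2$, and so on.

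A *block* is a set $B$ of consecutive positions, and $|a|_B:=\sum_{i\in B}a_i$. All partitions of a word are into blocks. The *signature* of $a$ on $B$ consists of the *totals* and the *products*

$$S_B^\alpha:=\sum_{i\in B,\ w_i=\alpha}a_i,\qquad S_B^{\alpha\beta}:=\sum_{\substack{i,l\in B,\ i<l\\ w_i=\alpha,\ w_l=\beta}}a_ia_l\quad(\alpha\ne\beta).$$

If the block $B'$ immediately follows $B$, then

$$S_B^{\alpha\beta}+S_B^{\beta\alpha}=S_B^\alpha S_B^\beta,\qquad S_{B\cup B'}^{\alpha\beta}=S_B^{\alpha\beta}+S_{B'}^{\alpha\beta}+S_B^\alpha S_{B'}^\beta.\tag{2}$$

## 3 Problem Formulation

Let modes $f_1,\dots,f_M:\mathbb R^{n_x}\to\mathbb R^{n_x}$, $M\ge2$, an initial state $x_0$, a final time $T>0$, and a Mayer cost $m$ be given. The mode sequence consists of $P$ copies of $(1,\dots,M)$, called *cycles*. Its $N=MP$ positions are called *slots*. The switching intervals form a schedule on this word, in the simplex

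$$\Delta_P:=\{d\in\mathbb R_+^{MP}\mid \mathbf 1^\top d=T\}.$$

Mode $j$ has a switching cost $\sigma_j\ge0$, and $s(d)$ is the sum of these costs over the nonempty slots of $d$. The problem is to

$$\begin{aligned}\text{find}\quad&d\in\Delta_P\\ \text{minimizing}\quad&F(d):=m(X(d))+s(d).\end{aligned}\tag{P1}$$

The following assumptions stand throughout:

(A$_1$). the modes are of class $C^4$, they and their derivatives up to order four are bounded by $\Lambda$, and $m$ is $\Lambda$-Lipschitz;

(A$_2$). $\sigma:=\max_j\sigma_j\le1$.

Set $\kappa:=\sigma+N^{-3}\le2$. Positive constants $c,C$ depend only on $M,n_x,T,\Lambda$, and unnumbered ones may change from line to line. The minimum in (P1) is attained, since $F$ is lower semicontinuous.

### 3.1 Relaxation

Let $\mathcal U$ be the set of measurable maps from $[0,T]$ to the unit simplex of $\mathbb R^M$, with distance

$$\|u-u'\|:=\frac1{2T}\int_0^T\sum_j|u_j-u_j'|\,dt\le1.$$

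Let $X(u)$ be the final state of $\dot x=\sum_ju_jf_j(x)$, $x(0)=x_0$. The relaxed problem is to

$$\begin{aligned}\text{find}\quad&u\in\mathcal U\\ \text{minimizing}\quad&J(u):=m(X(u)).\end{aligned}\tag{P2}$$

Each $d\in\Delta_P$ defines a vertex-valued control $u_d$, which depends continuously on $d$. Its *arcs* are its maximal intervals of constancy. We write $J(d):=J(u_d)$.

**Note 1.** If the relaxed trajectories stay in a compact set, a cutoff yields (A$_1$) for any $C^4$ modes and locally Lipschitz $m$. Exact penalties or augmented Lagrangian terms for terminal conditions may be included in $m$, with constants depending on their weights. The multiple shooting transcription of (P1) used in [2] has the same landscape, since its feasible set is a continuous graph over $\Delta_P$.

### 3.2 Passes and Depth

For $d,d'\in\Delta_P$, define the *pass heights*

$$H(d,d'):=\inf\sup_\tau F(d_\tau),\qquad H_{\rm rel}(d,d'):=\inf\sup_\theta J(u_\theta).$$

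The infima are over paths from $d$ to $d'$ in $\Delta_P$ and from $u_d$ to $u_{d'}$ in $\mathcal U$, respectively. The *excess* of $d$ is $F(d)-\min F$, and

$$\operatorname{depth}(d):=\inf\{H(d,d')\mid F(d')<F(d)\}-F(d).$$

Global minimizers have infinite depth.

A path $(e_\tau)$ *$\epsilon$-follows* a path $(u_\theta)$ if for each $\tau$ there is a $\theta$ with $|X(e_\tau)-X(u_\theta)|\le\epsilon$, and one can take $\theta=1$ for $\tau=1$. Either path may consist of schedules or controls. When this relation is composed, the errors add.

## 4 Path Lifting

We first show that a path using a few spare cycles can be followed without them. Then we follow relaxed paths using spare cycles.

### 4.1 Pruning

**Lemma 1.** *Let the fields $\varphi_\alpha$ be of class $C^2$, bounded together with their first two derivatives. Let $a,b$ be schedules on one word, of duration at most $2T$, with equal totals on each block of a partition $\Pi$. Set $e_B:=0$ if $a=b$ on $B$. Otherwise set $e_B:=|a|_B^3$ if their signatures on $B$ agree, and $e_B:=|a|_B^2$ if they do not. Then*

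$$|X(a)-X(b)|\le C\sum_{B\in\Pi}e_B,$$

*where $C$ depends only on $T$, $|\mathcal A|$, the dimension, and the bounds on the fields.*

*Proof.* With $S_B^{\alpha\alpha}:=(S_B^\alpha)^2/2$, Taylor expansion shows that block $B$ maps $x$ to

$$x+\sum_\alpha S_B^\alpha\varphi_\alpha(x)+\sum_{\alpha,\beta}S_B^{\alpha\beta}D\varphi_\beta(x)\varphi_\alpha(x)+O(|a|_B^3),$$

uniformly in $x$. The two block maps therefore differ by at most $Ce_B$. Replace the blocks one at a time and apply Gronwall's inequality. □

**Lemma 2.** *Let a schedule $a$, a block $B$, a set $\mathcal A'\subseteq\mathcal A$, and vectors $v_i\in\mathbb R^\nu$, $\nu\ge0$, be given. There is a polygonal path from $a$ that*

*(i) changes only entries in $B$ with letters in $\mathcal A'$, and never enlarges the support;*

*(ii) preserves the signature on $B$ and the sum $\sum_{i\in B}a_iv_i$;*

*(iii) ends with at most $|\mathcal A|+\nu$ nonzero entries in $B$ for each letter of $\mathcal A'$.*

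*Proof.* Fix $\alpha\in\mathcal A'$ and freeze the entries of all other letters. Then $S_B^\alpha$, the products $S_B^{\alpha\beta}$ with $\beta\neq\alpha$, and the components of $\sum_{i\in B}a_iv_i$ are $|\mathcal A|+\nu$ affine functions of the $\alpha$-entries in $B$. By (2), preserving them preserves the whole signature.

If more than $|\mathcal A|+\nu$ of these entries are positive, some nonzero direction supported on them preserves all these functions. Its components sum to zero, so we can move along it until an entry vanishes. Repeat, and then treat the other letters of $\mathcal A'$. □

We call this operation *pruning*. For a block of slots, we always prune all $M$ letters with $\nu=0$. This never increases $s$ and leaves at most $M^2$ nonempty slots in the block.

### 4.2 Removing Spare Cycles

**Lemma 3.** *If $d,d'\in\Delta_P$ and $u_d=u_{d'}$, a polygonal path joins them on which the control is constant and $s\le\max\{s(d),s(d')\}+\sigma$.*

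*Proof.* Suppose slot $i>M$ is nonempty and the $M-1$ slots before it are empty. Transfer its duration continuously to slot $i-M$. The control is unchanged. The cost $s$ rises by at most $\sigma$ during the transfer, and ends no higher than it began. The sum of the indices of nonempty slots decreases, so after finitely many transfers none is possible.

At that point, the first nonempty slot has index at most $M$, and consecutive nonempty slots are less than $M$ apart. These slots thus correspond to the arcs of the control, which also determine their indices. Hence $d$ and $d'$ lead to the same point. □

For $d\in\Delta_P$, let $(d,0)\in\Delta_{P+k}$ be obtained by appending $k$ empty cycles. Set $c_0:=1/(6(M^2+1))$.

**Lemma 4.** *Let $1\le k\le c_0P$. Consider a polygonal path in $\Delta_{P+k}$ from $(d,0)$ on which $s\le\bar s$. It is $CkN^{-3}$-followed by a polygonal path in $\Delta_P$ from $d$ on which $s\le\bar s+\sigma$. If the given path ends at $(d',0)$, the new one can be chosen to end at $d'$.*

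*Proof.* Subdivide the given path finely. Replace each small segment by finitely many *moves*, each transferring duration between two slots, so that every entry stays between its values at the ends of the segment. Supports stay within that of the segment's midpoint, so $s\le\bar s$ persists. The resulting staircase has the same ends, and it $N^{-3}$-follows the given path if the subdivision is fine enough.

Among the first $P$ cycles, form $G:=\lfloor P/(M^2+1)\rfloor$ disjoint *groups* of $M^2+1$ consecutive cycles. Then $G\ge6k$ and $G\ge cN$. Call a group *short* if its duration is at most $2T/G$. At every point, at least $G/2\ge k+2$ groups are short. For move $q$, we can thus choose a set $\mathcal G_q$ of $k$ short groups that the move does not touch.

Construct a path in $\Delta_{P+k}$ as follows. Prune the groups in $\mathcal G_1$ and perform move 1. After move $q$, prune the groups in $\mathcal G_{q+1}\setminus\mathcal G_q$, then restore those in $\mathcal G_q\setminus\mathcal G_{q+1}$ by reversing their pruning, and then perform move $q+1$. No move touches a pruned group, so restoring it returns its current entries on the staircase. If the staircase ends at $(d',0)$, finish by restoring all groups.

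Each point of this path differs from the corresponding point of the staircase in at most $2k$ short groups. It has the same signatures there and no larger support. Thus $s\le\bar s$, and by Lemma 1 the final states differ by at most $Ck(2T/G)^3\le CkN^{-3}$.

A pruned group has at most $M^2$ nonempty slots, so it contains an empty cycle. During the initial pruning and the final restoration, the last $k$ cycles are empty. At all other times, at least $k$ groups are fully pruned. Hence on every segment some $k$ cycles are identically empty. Deleting them gives a segment in $\Delta_P$ with the same controls and switching costs. Lemma 3 joins consecutive segments, and joins the ends to $d$ and, where required, to $d'$. □

### 4.3 Inserting Arcs

Consider an alphabet of $2M$ letters, with an *old* and a *new* copy of each mode. Both copies of mode $j$ carry $f_j$. Fix $r\in(0,1]$. For a schedule $a$, let $\hat a$ be obtained by dividing its new entries by $r$, and $a^\circ$ by setting them to zero. Define

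$$v_i(a):=\frac{\partial X}{\partial a_i}(a^\circ)\in\mathbb R^{n_x}.$$

The next lemma improves Lemma 1 by a factor $r^2$.

**Lemma 5.** *Let $a,b$ have the same old entries and satisfy $\sum_i(a_i-b_i)v_i(a)=0$. Suppose $\hat a,\hat b$ satisfy the hypotheses of Lemma 1 on $\Pi$, with corresponding numbers $\hat e_B$. Then*

$$|X(a)-X(b)|\le Cr^2\sum_{B\in\Pi}\hat e_B.$$

*Proof.* For $\lambda\in[0,1]$, give the old letters the fields $f_j$ and the new letters the fields $\lambda f_j$. Let $E(\lambda)$ be the difference between the final states of $\hat a$ and $\hat b$. Then

$$E(r)=X(a)-X(b),\qquad E(0)=0,\qquad E'(0)=\frac1r\sum_i(a_i-b_i)v_i(a)=0.$$

The triple $(x,y,z):=(x,\partial_\lambda x,\partial_\lambda^2x)$ solves a switched system with the same word and schedule. A letter with field $\varphi(x,\lambda)$ has the extended field

$$\big(\varphi,\ \ \varphi_xy+\varphi_\lambda,\ \ \varphi_xz+\varphi_{xx}[y,y]+2\varphi_{x\lambda}y\big).$$

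By Gronwall's inequality, $|y|,|z|\le C$ for all schedules of duration at most $2T$. After a cutoff in $(y,z)$, the extended fields have uniform $C^2$ bounds by (A$_1$). Lemma 1 gives $|E''(\lambda)|\le C\sum_B\hat e_B$, and Taylor's formula concludes the proof. □

**Lemma 6.** *Let $d\in\Delta_P$, and let $(u_\theta)$ be a path in $\mathcal U$ with $u_0=u_d$ and $\|u_\theta-u_d\|\le r$. Let $K\ge1$ be an integer, and set $k:=C_0K$ with $C_0:=20M(2M+n_x)$. Then $(u_\theta)$ is $Cr^2K^{-2}$-followed by a polygonal path in $\Delta_{P+k}$ from $(d,0)$ on which*

$$s\le s(d)+(k+1)\sigma.$$

*If $(u_\theta)$ ends at $u_{d'}$ with $d'\in\Delta_P$, the path can be chosen to end at $(d',0)$, with $s(d)$ replaced by $\max\{s(d),s(d')\}$.*

*Proof. Step 1: a common word.* Take a grid on $[0,T]$ of mesh $h\le\min\{r^2/K^2,\ rT/K\}$ that contains the end times of all slots of $d$, and of $d'$ if given. To each cell $I$ assign the old letter of the mode used by $u_d$ on $I$, followed by the new letters of the other modes. Concatenate these into one word.

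Define $a_\theta$ by giving the letter of mode $j$ in cell $I$ the duration $\int_I(u_\theta)_j\,dt$. The flows of $a_\theta$ and $u_\theta$ over a cell agree up to $O(|I|^2)$, so

$$|X(a_\theta)-X(u_\theta)|\le Ch\le Cr^2K^{-2}.\tag{3}$$

The new entries of $a_\theta$ sum to $T\|u_\theta-u_d\|\le rT$. Hence $\hat a_\theta$ has duration at most $2T$ and entries at most $T/K$. Call a partition *adapted* to $a_\theta$ if it has at most $2K+1$ blocks, each with $|\hat a_\theta|_B\le2T/K$. One is obtained by scanning the word and closing a block as soon as $|\hat a_\theta|_B\ge T/K$.

*Step 2: matching schedules.* Say that $b$ *matches* $a$ on $\Pi$ if they have the same old entries and, on every $B\in\Pi$, the same signature and $\sum_{i\in B}(a_i-b_i)v_i(a)=0$. Say that $b$ *$\epsilon$-matches* $a$ if these equalities hold up to $\epsilon$, except possibly those for the products on one block. We claim that there is an $\epsilon>0$ such that

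$$|X(b)-X(a_\theta)|\le Cr^2K^{-2}\tag{4}$$

whenever $b$ $\epsilon$-matches some $a_\theta$ on a partition adapted to $a_\theta$.

For $\epsilon=0$, Lemma 5 bounds the left side by

$$Cr^2\big[(2K+1)(2T/K)^3+(2T/K)^2\big]\le C_1r^2K^{-2}.$$

Suppose that (4) with constant $2C_1$ failed along a sequence $\epsilon\to0$. The word is fixed and the schedules are bounded. Along a subsequence, the partition and the exceptional block are therefore constant, and $\theta$ and $b$ converge. All conditions pass to the limit, which contradicts the bound for $\epsilon=0$.

*Step 3: a sparse path.* Given $\eta>0$, choose $0=\theta_0<\dots<\theta_Q=1$ so that consecutive schedules $a^q:=a_{\theta_q}$ differ by at most $\eta$ in the $\ell^1$-norm. Let $\Pi_q$ be adapted to $a^q$, and set $\Pi_{Q+1}:=\Pi_Q$.

Obtain $b^q$ from $a^q$ by pruning the new letters, with the vectors $v_i(a^q)$, in every block of the common refinement of $\Pi_q$ and $\Pi_{q+1}$. There are at most $5K$ such blocks, so $b^q$ has at most $5KM(2M+n_x)=k/4$ nonzero new entries. By (2), it matches $a^q$ on both partitions. Also $b^0=a^0$, whose new entries vanish.

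Pass from $b^{q-1}$ to $b^q$ by linear interpolation in one block of $\Pi_q$ at a time. On $\Pi_q$, these two schedules match $a^{q-1}$ and $a^q$, respectively. For small $\eta$, uniform continuity shows that both satisfy all the matching equalities for $a^q$ up to $\epsilon$. Apart from those for the products, these equalities are affine in $b$. Thus every interpolated point $\epsilon$-matches $a^q$, the exceptional block being the one under interpolation, and (4) applies.

The total duration stays within $\eta$ of $T$. Rescale each point to duration $T$. This fixes the $b^q$, preserves supports, and maps segments onto segments. For small $\eta$, it changes final states by at most $r^2K^{-2}$. By (3) and (4), the resulting polygonal path $Cr^2K^{-2}$-follows $(u_\theta)$.

*Step 4: embedding into slots.* Each segment uses at most $k/2$ new positions. Delete the other new positions, and merge adjacent old letters that come from the same slot of $d$. What remains is the sequence of nonempty slots of $d$ with at most $k/2$ inserted letters, each splitting at most one slot.

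To accommodate an insertion, replace the cycle where it occurs by three cycles, holding the part before it, the inserted letter, and the part after it. This adds two cycles and at most $2\sigma$ to the cost. The segment thus maps linearly to a segment in $\Delta_{P+k}$ with the same controls and $s\le s(d)+k\sigma$. Lemma 3 joins these segments to one another and to $(d,0)$.

*Step 5: a prescribed end.* Suppose $(u_\theta)$ ends at $u_{d'}$. The nonzero entries of $a^Q$ are then the slots of $d'$, cut into pieces by the grid. Reverse the pruning from $b^Q$ to $a^Q$. All points on the way match $a^Q$ on $\Pi_Q$, so (4) holds, and their supports lie in that of $a^Q$. Summing the pieces of each slot gives a path in $\Delta_P$ that ends at $d'$, with $s\le s(d')$. Append $k$ empty cycles and attach this path by Lemma 3. □

**Theorem 1** (Path lifting)**.** *Let (A$_1$)–(A$_2$) hold, $d\in\Delta_P$, and $r\in(0,1]$. Let $(u_\theta)$ be a path in $\mathcal U$ from $u_d$ with $\|u_\theta-u_d\|\le r$, and set*

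$$\omega:=\kappa+(\kappa r)^{2/3}.$$

*Then $(u_\theta)$ is $C\omega$-followed by a polygonal path in $\Delta_P$ from $d$ on which $s\le s(d)+C\omega$. If $(u_\theta)$ ends at $u_{d'}$ with $d'\in\Delta_P$, the path can be chosen to end at $d'$, with $s(d)$ replaced by $\max\{s(d),s(d')\}$.*

*Proof.* If $P<2C_0/c_0$, then $\kappa\ge c$, while $|X-x_0|$ and $s$ are at most $C$. The constant path, or the segment to $d'$, suffices.

Otherwise set $c_1:=c_0/(2MC_0)$ and $K:=\lceil c_1r^{2/3}\kappa^{-1/3}\rceil$. Since $\kappa^{-1/3}\le N$, we have $k=C_0K\le C_0+c_0P/2\le c_0P$. Apply Lemma 6 and then Lemma 4. The state error is at most $C(r^2K^{-2}+KN^{-3})$, and the additional switching cost is at most $(k+2)\sigma$. Both are at most $C\omega$. □

## 5 Escape from Local Minima

### 5.1 Pass Heights

**Lemma 7.** *For $d\in\Delta_P$ and an integer $K\ge1$, the slots can be partitioned into at most $3K$ blocks such that $J$ changes by at most $C_2K^{-3}$ while any one block is pruned, whether or not others have been pruned.*

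*Proof.* Make each slot longer than $T/K$ a block, on which pruning does nothing. There are fewer than $K$ such slots, and they leave at most $K$ runs of other slots. In each run, close a block as soon as its duration reaches $T/K$. Altogether this gives at most $K$ closed blocks and $K$ remainders, each of duration at most $2T/K$. Apply Lemma 1. □

**Theorem 2** (Pass heights)**.** *Let (A$_1$)–(A$_2$) hold. For all $d,d'\in\Delta_P$,*

$$0\le H(d,d')-\max\{F(d),\,F(d'),\,H_{\rm rel}(d,d')\}\le C\kappa^{2/3}.$$

*Proof.* The lower bound holds because paths in $\Delta_P$ give paths in $\mathcal U$, and $F\ge J$.

For the upper bound, apply Lemma 7 to $d$ with $K=\lceil\kappa^{-1/3}\rceil$ and prune every block. Along this path, $s$ does not increase and $J$ changes by at most $C\kappa^{2/3}$. Its end $e$ satisfies $s(e)\le3KM^2\sigma\le C\kappa^{2/3}$. Construct $e'$ from $d'$ likewise. Viewing both paths in $\mathcal U$ gives

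$$H_{\rm rel}(e,e')\le H_{\rm rel}(d,d')+C\kappa^{2/3}.$$

Theorem 1 with $r=1$, applied to nearly optimal relaxed paths, gives $H(e,e')\le H_{\rm rel}(e,e')+C\kappa^{2/3}$. Concatenation proves the claim. □

### 5.2 Depth Estimates

**Theorem 3** (Depth)**.** *Let (A$_1$)–(A$_2$) hold and let $J$ be convex on $\mathcal U$. Every $d\in\Delta_P$ with excess $g>0$ satisfies*

$$\operatorname{depth}(d)\le C\min\left\{\kappa^{2/3},\ \kappa+\frac{\kappa^2}{g^2}\right\}.$$

*Proof.* Let $d^\star$ minimize $F$. Convexity gives $H_{\rm rel}(d,d^\star)\le\max\{J(d),J(d^\star)\}\le F(d)$, so $\operatorname{depth}(d)\le C\kappa^{2/3}$ by Theorem 2. This settles the case $g\le A\kappa^{2/3}$, where $A$ is a large constant chosen below. Assume $g>A\kappa^{2/3}$. At least one of two cases occurs.

(a) $J(d)-J(d^\star)\ge g/2$. For a constant $A_1$, set

$$r:=A_1\left(\frac\kappa g+\frac{\kappa^2}{g^3}\right).$$

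Then $r\le1$ if $A$ is large enough in terms of $A_1$. On the path $u_\theta:=u_d+\theta r(u_{d^\star}-u_d)$, convexity gives $J(u_\theta)\le J(d)-\theta rg/2$. Theorem 1 yields a path from $d$ on which $F\le F(d)+C_3\omega$, and at whose end

$$F\le F(d)-rg/2+C_3\omega.$$

By the choice of $r$, we have $\kappa\le rg/A_1$ and $(\kappa r)^{2/3}\le rg/A_1^{1/3}$. Fix $A_1$ so large that $C_3\omega<rg/2$. The path then ends below $F(d)$, and

$$\operatorname{depth}(d)\le\frac{rg}2=\frac{A_1}2\left(\kappa+\frac{\kappa^2}{g^2}\right).$$

(b) $s(d)\ge g/2$. Apply Lemma 7 with $K=\lceil(2C_2/\kappa)^{1/3}\rceil\le C\kappa^{-1/3}$. Some block carries a switching cost of at least $g/(6K)\ge cA\kappa$, which exceeds $(M^2+1)\kappa$ for large $A$. Pruning this block leaves it a cost of at most $M^2\kappa$. Thus $s$ never increases and falls by at least $\kappa$, while $J$ changes by at most $\kappa/2$. Hence $\operatorname{depth}(d)\le\kappa/2$. □

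Without convexity, depth still implies approximate optimality in the sense of the minimum principle. For differentiable $m$, let $x$ be the trajectory of $u=u_d$, and let $p$ solve $\dot p=-\sum_ju_jDf_j(x)^\top p$, $p(T)=\nabla m(x(T))$. The violation of the minimum principle is

$$\pi(d):=\int_0^T\Big(\sum_ju_j\,p^\top f_j(x)-\min_jp^\top f_j(x)\Big)dt.$$

**Corollary 1.** *Let (A$_1$)–(A$_2$) hold and let $m$ have a $\Lambda$-Lipschitz gradient. There is a constant $C$ such that $\operatorname{depth}(d)>C\kappa$ implies $\pi(d)\le C\sqrt\kappa$.*

*Proof.* Let $u'$ select a mode minimizing $p^\top f_j(x)$ at each time. The function $\lambda\mapsto J(u_d+\lambda(u'-u_d))$ has derivative $-\pi(d)$ at zero, and its derivative is $C$-Lipschitz. Lift the portion $\lambda\le r:=\sqrt\kappa/2$ by Theorem 1, for which $\omega\le2\kappa$. On the lifted path $F\le F(d)+C_4\kappa$, and at its end $F\le F(d)-\pi(d)\sqrt\kappa/2+C_4\kappa$. Take $C=2C_4$. □

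## 6 A Sharp Example

Let $M=2$, $T=2$, and $\sigma_1=\sigma_2=\sigma$. Choose a smooth function $\beta$ that is positive on $(0,1)$, vanishes elsewhere, and has integral one. Set $\rho(t):=\int_0^t\beta$. In this section, $u\in[0,1]$ denotes the weight of mode 1. With zero initial state and a parameter $\gamma\in(0,2]$, consider

$$\begin{cases}\dot t=1\\ \dot z=\beta(t)(2u-1)\\ \dot y=\beta(t-1)u\\ \dot\zeta=\beta(t)z^2+\beta(t-1)y^2\\ \dot\xi=\beta(t-1)\rho(t-1)y\end{cases}\qquad m=\zeta-2y\xi+\frac{y^2}3-\gamma y.\tag{5}$$

After a cutoff, (A$_1$) holds with $\Lambda$ independent of $\gamma$. Use $\rho(t)$ as the time variable for $z$ on $[0,1]$, and $\rho(t-1)$ for $y$ on $[1,2]$. Then $dz/d\rho=2u-1$ and $dy/d\rho=u$. Writing $\lambda\in[0,1]$ for the final value of $y$, we obtain

$$J=\int_0^1z^2\,d\rho+\int_0^1(y-\lambda\rho)^2\,d\rho-\gamma\lambda.\tag{6}$$

This is convex, because $z$, $y$, and $\lambda$ are affine in the control.

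**Theorem 4** (Sharpness)**.** *Consider (5), with any even $N\ge2$ and $\sigma\in[0,1]$. There is a point $d^0\in\Delta_P$ with the following properties, where $c>0$ is an absolute constant.*

*(i) For every $\gamma\in(0,2]$, it is a local minimizer of $F$, its excess lies in $[\gamma-5N^{-3},\gamma]$, and $\operatorname{depth}(d^0)\ge c\,\psi(\kappa,\gamma)$.*

*(ii) For every $g\in(0,1]$, there is a $\gamma\in(0,2]$ for which its excess equals $g$ and $\operatorname{depth}(d^0)\ge c\,\psi(\kappa,g)$.*

*Proof.* On an interval of length $\ell$, the square of an affine function of slope $b$ has integral at least $b^2\ell^3/12$. Suppose $u_d$ has $n$ arcs on $(0,1)$, of $\rho$-lengths $\ell_1,\dots,\ell_n$. Since $z(0)=0$,

$$\int_0^1z^2\,d\rho\ge\frac13\Big(\ell_1^3+2\sum_{i\ge2}(\ell_i/2)^3\Big)\ge\frac1{3(2n-1)^2}=:V(n).$$

The last step is Jensen's inequality for $2n-1$ numbers with sum one. Equality holds for the *zigzag* with $\ell_1=1/(2n-1)$ and $\ell_i=2\ell_1$ for $i\ge2$, starting in either mode. Direct calculation gives

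$$-V'\ge\frac1{6N^3}\ \text{ on }[1,N],\qquad V(N-1)-V(N)\le\frac5{N^3}.\tag{7}$$

Let $n_0$ minimize $V(n)+\sigma n$ over $n\in\{1,\dots,N\}$, with minimum $F_0$. Let $d^0$ be the zigzag with $n_0$ arcs that ends in mode 2, with its last arc extended to time 2. It fits into the last $n_0$ slots, has $\lambda=0$, and satisfies $F(d^0)=F_0$.

By (6), every $d$ satisfies $F(d)\ge F_0-\gamma\lambda\ge F_0-\gamma$. Conversely, take the zigzag with $\min\{n_0,N-1\}$ arcs that ends in mode 1, extended to time 2. It fits into the slots and has $\lambda=1$ and $y=\rho$. By (7), its value is at most $F_0+5N^{-3}-\gamma$. This proves the bounds on the excess.

Now let $d$ have $0<\lambda\le1/2$, with $n$ arcs on $(0,1)$ and $k$ switches in $(1,2)$. Then $k\ge1$, $n+k\le N$, and $s(d)\ge\sigma(n+k)$. Applying the definition of $F_0$ at $n$ and at $n+k$, together with (7), gives

$$V(n)+\sigma(n+k)\ge F_0+\max\Big\{\sigma k,\ \frac k{6N^3}\Big\}\ge F_0+\frac{k\kappa}7.$$

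On $(1,2)$, mode 2 has at most $k$ arcs, of total $\rho$-length $1-\lambda\ge1/2$. On each of them, $y-\lambda\rho$ has slope $-\lambda$. The second integral in (6) is therefore at least $\lambda^2/(96k^2)$. Set $W(\lambda):=\max\{\kappa,(\kappa\lambda)^{2/3}\}$. Using $k\ge1$ and the inequality of arithmetic and geometric means, we find

$$F(d)-F_0\ge\frac{k\kappa}7+\frac{\lambda^2}{96k^2}-\gamma\lambda\ge\frac{W(\lambda)}9-\gamma\lambda.\tag{8}$$

Define

$$\lambda^\star:=\min\left\{\frac12,\ \max\Big\{\frac\kappa{18\gamma},\ \frac{\kappa^2}{(18\gamma)^3}\Big\}\right\}.$$

For $0<\lambda\le\lambda^\star$, we have $18\gamma\lambda\le W(\lambda)$, and hence $F(d)\ge F_0+W(\lambda)/18$. For $\lambda=0$, we have $F(d)\ge F_0$. Since $\lambda$ is continuous on $\Delta_P$, the point $d^0$ is a local minimizer, and every path from it to a lower value crosses $\lambda=\lambda^\star$. Thus $\operatorname{depth}(d^0)\ge W(\lambda^\star)/18$.

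If $\lambda^\star=1/2$, then $W(\lambda^\star)\ge(\kappa/2)^{2/3}$. Otherwise $W(\lambda^\star)\ge\max\{\kappa,\kappa^2/(18\gamma)^2\}$. This proves (i).

The excess of $d^0$ is continuous in $\gamma$, so by (i) it equals $g$ for some $\gamma\in[g,g+5N^{-3}]\subset(0,2]$. If $g\ge\kappa$, then $\gamma\le6g$ and $\psi(\kappa,\gamma)\ge\psi(\kappa,g)/36$. Otherwise $\gamma\le6\kappa$ and $\psi(\kappa,\gamma)\ge\min\{\kappa^{2/3},1/36\}\ge c\,\psi(\kappa,g)$. This proves (ii). □

**Note 2.** Taking $g=\min\{1,\kappa^{2/3}\}$ and comparing $d^0$ with a global minimizer shows that Theorem 2 is sharp as well. Taking $\gamma=1$ and $\sigma=0$ gives one fixed problem with convex relaxation that has, for every even $N$, a local minimizer of excess at least $3/8$. By Theorems 3 and 4, its depth is of exact order $N^{-3}$.

**Note 3.** Estimate (8) explains the shape of (1). Advancing by $\lambda$ toward the better control gains $\gamma\lambda$, but the arcs needed to do so cost a multiple of $(\kappa\lambda)^{2/3}$. The same competition between a volume term and a surface term produces the barrier in classical nucleation theory.

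## 7 Conclusions

For smooth modes in cyclic order with mode-dependent switching costs, the switching times formulation adds barriers of order at most $(\sigma+N^{-3})^{2/3}$. When the relaxation is convex, the worst-case depth of a local minimum of excess $g\le1$ is given by (1), up to constants. Poor minima need not disappear as intervals are added, but they become shallow.

The results concern the existence of escape paths and do not analyze an algorithm for finding them. Dwell-time constraints, which disconnect the feasible set, are not covered. Neither are hard terminal constraints, nor costs that differ between slots of the same mode.
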